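\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Vol}{\operatorname{Vol}}

\begin{document}

\begin{frontmatter}

\title{Random sampling: Billiard Walk quits\\ every subanalytic corner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Billiard Walk was designed to leave the corners in which Hit-and-Run
gets stuck. We prove that it does so in every bounded connected region
given by polynomial or analytic inequalities, in any dimension and with
arbitrary cusps. A billiard trajectory that stays within distance $s$ of
a given point has length at most $(2+o(1))s$. The walk converges to the
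uniform distribution geometrically, with constants independent of the
starting point. Both statements fail for piecewise $C^\infty$ boundaries.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Uniform samples from a bounded region $Q\subset\R^n$ are needed in
numerical integration, optimization and robust control. The region is
usually given by polynomial or analytic inequalities. It need not be
convex, and where the constraints are tangent to each other it has cusps,
horns and thin sheets.

Such places are traps for random walks. Hit-and-Run (HR) \cite{Smith},
in its boundary oracle form, draws a random line through the current point
and moves within the segment between the two nearest boundary points.
Deep in a cusp almost all these segments are very short. Gryazina and
Polyak \cite{GP} proposed Billiard Walk (BW), which follows a billiard
trajectory of random direction and random length instead. Their main
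argument for it is that a billiard particle leaves a corner however deep
it starts. They justify this for polyhedral corners and remark that it
extends to corners with a nondegenerate linear approximation. For a cusp
they report an experiment. Their convergence theorem for nonconvex sets
gives no rate, and it assumes that any two points are joined by a broken
line with a bounded number of links.

Later convergence results rely on convexity or on a regular boundary.
Eberle and L\"orler \cite{EL} bound the relaxation time of billiards with
velocity refreshment in smooth locally convex domains, and Liu, Peng,
Stepin and Tang \cite{LPST} derive from this a fast sampler for convex
bodies. Exponential $L^2$ convergence for linear kinetic equations with
specular reflection is known in smooth domains \cite{BCMT}. For billiards
with \emph{random} reflections, Doeblin's condition holds in Lipschitz
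domains \cite{CPSV}. In the deterministic theory, the number of
reflections is bounded in a polyhedral angle \cite{Sinai} and in a
nondegenerate semi-dispersing corner \cite{BFK}. Degenerate corners have
been analyzed in special forms: planar dispersing cusps \cite{CM,BM} and,
for geodesics, isolated cuspidal singularities \cite{GG}. A general
singularity has no such form. Its cross-section may have many widths that
shrink at different rates, and the transverse motion is then a billiard
with moving walls, about whose ergodic properties nothing is assumed.

In this paper we treat all bounded subanalytic regions, in particular all
semialgebraic ones. We prove that every billiard trajectory quits every
corner, asymptotically at least as fast as it crosses a ball in free space
(Theorem~\ref{th:corner}). We also prove that BW, with no limit on the
number of reflections, is uniformly ergodic (Theorem~\ref{th:main}). We
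know of no earlier result of either kind that allows arbitrary
singularities, even for semialgebraic regions in $\R^3$.

The proofs use the classical virial argument: if a vector field $Y$ is
tangent to the boundary, reflections do not change the product of $Y$
with the velocity. The new ingredient is a tangent field that expands
each direction of local width $\sigma$ at the rate $\log(1/\sigma)$, at
all singularities and all scales simultaneously. Its construction borrows
the lifting of Lipschitz vector fields from Mostowski \cite{Mostowski} and
Parusi\'nski \cite{Parusinski}, and it uses the preparation theorem
\cite{Parusinski,LR} and a straightening theorem of Valette
\cite{Valette}.

Section 2 recalls the algorithm and derives both theorems from the
existence of the field. Section 3 constructs the field. Section 4
discusses the cost and the constants. The test sets of Section 5 compare
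BW with HR and show that smoothness cannot replace subanalyticity.
Section 6 gives applications.

\section{Algorithm}

By \emph{subanalytic} we mean globally subanalytic. These sets form the
smallest class that contains the semialgebraic sets and the graphs over
closed cubes of functions analytic near these cubes, and is closed under
finite unions, complements, products and projections. A function is
subanalytic if its graph is. We use the following standard facts
\cite{DM}. Connected components, distance functions and partial
derivatives of subanalytic objects are subanalytic. A subanalytic function
is $C^2$ outside a closed nowhere dense subanalytic set. Such a set has
measure zero, and almost every line of a given direction meets it in
finitely many points.

Throughout, $Q\subset\R^n$, $n\ge2$, is bounded, open, connected and
subanalytic, and $\lambda$ is the uniform distribution on $Q$. A boundary
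point is \emph{smooth} if $\partial Q$ is a $C^2$ hypersurface near it.
The boundary has finite area, and its nonsmooth points form a set of
dimension at most $n-2$. A \emph{billiard trajectory} $(x_t,v_t)$,
$0\le t\le T$, moves in $Q$ with unit speed and has finitely many
reflections $v\to v-2(v,\nu)\nu$. Each reflection is transversal and
takes place at a smooth boundary point with unit normal $\nu$.

\medskip
{\bf Billiard Walk} \cite{GP}. Fix $\tau>0$ and $x^0\in Q$. For
$i=0,1,\dots$ do the following.
\begin{enumerate}
\item Draw an exponential length $\ell$ with mean $\tau$ and an
independent uniform unit vector $v$.
\item Follow the billiard trajectory of length $\ell$ from $(x^i,v)$. If
it is not defined, return to step 1.
\item Let $x^{i+1}$ be its end-point.
\end{enumerate}

This is the algorithm of \cite{GP} with the limit $R$ on the number of
reflections set to $\infty$. We redraw both $\ell$ and $v$ in step 2, so
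that the loop ends for every starting point. Let $\Pb_N(\cdot|x)$ be the
law of $x^N$ given $x^0=x$, and $\Pb=\Pb_1$.

The billiard flow is defined for all times for almost every $(x,v)$. It
is time reversible and preserves the uniform measure on $Q\times S^{n-1}$
\cite[Chapter 6]{CFS}. Call $x$ \emph{typical} if its trajectory is
defined for all times for almost every $v$. Almost every $x$ is typical,
so BW is reversible with respect to $\lambda$. Atypical points can exist
\cite[Subsection 3.1]{GP}, but they affect only the first step.

\begin{lemma}\label{lem:density}
For every $x\in Q$ the law $\Pb(\cdot|x)$ has a density. Hence
$x^1,x^2,\dots$ are typical with probability one.
\end{lemma}

\textit{Proof.} Allow any initial velocity $w\ne0$, and let $F(w)$ be the
position at time one. The map $F$ is $C^1$ on the open set where it is
defined and lies in $Q$. Fix $w$ and let $t$ run over one link of its
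trajectory. The derivatives of position and velocity with respect to $w$
are then $A+tB$ and $B$, with constant matrices $A,B$, and
$t\,DF(tw)=A+tB$. The flow is symplectic, so $A^TB$ is symmetric and
$A^TA+B^TB$ is invertible. The latter matrix equals
$(A+\mathrm{i}B)^*(A+\mathrm{i}B)$. Thus $\det(A+tB)$ is a nonzero
polynomial in $t$, and $DF$ is invertible almost everywhere. Since
$\ell v$ has a density, so does $F(\ell v)$. $\Box$
\medskip

We now state the main tool. For an $n\times n$ matrix field $E(x)$ with
$\|E\|\le1/2$, let $\sigma_1(x)\ge\dots\ge\sigma_n(x)$ be its singular
values, and let $u_j(x)$ be orthonormal vectors with
$EE^Tu_j=\sigma_j^2u_j$. For a unit vector $v$ put
$$
\cL(x,v)=\sum_{j=1}^n (v,u_j(x))^2\log\frac1{\sigma_j(x)}\in[0,\infty],
$$
with $0\cdot\infty=0$. One may think of $\sigma_j$ as the room available
at $x$ in the direction $u_j$. The function $\cL$ is lower semicontinuous,
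being the supremum of $-\frac12(v,\log(EE^T+\varepsilon I)v)$ over
$\varepsilon>0$.

\begin{proposition}\label{prop}
Let $\mathcal B$ be an open ball containing $\overline Q$, and let
$p\in\overline Q$. There are a Lipschitz matrix field $E$ on $\mathcal B$
with $\|E\|\le1/2$, a bounded continuous vector field $Y$ on $\mathcal B$
and a constant $C$ with the following properties.
\begin{enumerate}
\item[(i)] At smooth boundary points, $Y$ and the columns of $E$ are
tangent to $\partial Q$.
\item[(ii)] For every segment $[x,x+Tv]\subset\mathcal B$ with $|v|=1$,
$$
(Y(x+Tv)-Y(x),v)\ge\int_0^T\bigl(\cL(x+tv,v)-C\bigr)\,dt .
$$
\item[(iii)] $\sigma_n(x)\le C\dist(x,\partial Q)$.
\item[(iv)] $\sigma_1(x)\le C|x-p|$ and
$|Y(x)|\le|x-p|\bigl(\log\frac1{|x-p|}+C\bigr)$.
\end{enumerate}
\end{proposition}

The proof is given in Section 3. By (i), reflections change neither
$(Y(x_t),v_t)$ nor $E(x_t)^Tv_t$. Summing (ii) over the links, we obtain
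for every billiard trajectory
\begin{equation}\label{eq:virial}
\int_0^T\cL(x_t,v_t)\,dt\le CT+|Y(x_0)|+|Y(x_T)| .
\end{equation}
In the same way, if $L\ge1$ is a Lipschitz constant of $E$, then
\begin{equation}\label{eq:momentum}
|E(x_t)^Tv_t-E(x_0)^Tv_0|\le Lt .
\end{equation}
Neither estimate involves the number of reflections.

\begin{theorem}\label{th:corner}
For every $p\in\overline Q$ there are $C,s_0>0$ such that, for $s<s_0$,
every billiard trajectory contained in the ball $B(p,s)$ has length at most
$$
2s\Bigl(1+\frac{C}{\log(1/s)}\Bigr).
$$
\end{theorem}

\textit{Proof.} For small $s$, property (iv) gives
$\cL\ge\log(1/s)-C_1$ and $|Y|\le s(\log(1/s)+C_1)$ in this ball. By
(\ref{eq:virial}), the length $T$ satisfies
$T(\log(1/s)-C_2)\le2s(\log(1/s)+C_1)$. $\Box$
\medskip

The constant $2$ cannot be lowered, as a diameter of an interior ball
shows. By compactness, the theorem also implies that the diameters of
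periodic trajectories in $Q$ are bounded away from zero.

Leaving a point is not enough for sampling, because the particle may come
out along a cuspidal edge or a thin sheet. The next proof shows that each
fresh direction opens, with positive probability, one more dimension.

\begin{theorem}\label{th:main}
For every bounded open connected subanalytic set $Q$ and every $\tau>0$
there are $C$ and $q<1$ such that
$$
|\Pb_N(A|x)-\lambda(A)|\le Cq^N
$$
for all $x\in Q$, all measurable $A\subseteq Q$ and all $N$.
\end{theorem}

\textit{Proof.} Apply Proposition~\ref{prop} with any $p$, and put
$\sigma_0\equiv1$. We claim that for $0\le j<n$ and $0<\delta\le1$ there
are $\delta',\alpha\in(0,1)$ such that
\begin{equation}\label{eq:step}
\Pb(\{\sigma_{j+1}\ge\delta'\}\,|\,x)\ge\alpha
\quad\text{for all typical $x$ with }\sigma_j(x)\ge\delta .
\end{equation}
Let $T=\delta/(16L)$. The singular values are $L$-Lipschitz. So if
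$\sigma_{j+1}(x)\ge\delta/8$, every trajectory of length $\ell\le T$ ends
in $\{\sigma_{j+1}\ge\delta/16\}$.

Otherwise $|E(x)^Tu_{j+1}(x)|<\delta/8$. Take any initial direction in
the cap $|v-u_{j+1}(x)|\le\delta/16$. By (\ref{eq:momentum}), for
$t\le T$ we have
$$
|E(x_t)^Tv_t|\le\delta/4,\qquad \sigma_j(x_t)\ge\delta/2 .
$$
Hence the projection of $v_t$ onto the span of $u_1(x_t),\dots,u_j(x_t)$
has length at most $1/2$, and
$$
\cL(x_t,v_t)\ge\frac34\log\frac1{\sigma_{j+1}(x_t)} .
$$
By (\ref{eq:virial}), the integral of the left side over $[0,T]$ is at
most a constant $C_0$. Therefore $\sigma_{j+1}(x_t)\ge e^{-3C_0/T}$ on a
set of times $t\in[0,T]$ of measure at least $T/2$. The length $\ell$
falls into this set with probability at least $Te^{-T/\tau}/(2\tau)$, and
the probability of the cap depends only on $n$ and $\delta$. This proves
(\ref{eq:step}).

Use Lemma~\ref{lem:density} for the first step and (\ref{eq:step}) for
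$j=0,\dots,n-1$. In view of (iii), there are a compact set $K\subset Q$
and $\beta>0$ such that
\begin{equation}\label{eq:core}
\Pb_{n+1}(K|x)\ge\beta\qquad\text{for all }x\in Q .
\end{equation}

Since $Q$ is connected, we may enlarge $K$ to be connected. Choose
$\varepsilon>0$ with $4\varepsilon<\dist(K,\partial Q)$ and fix
$x^*\in K$. For all large $m$, every point of $K$ is joined to $x^*$ by a
chain in $K$ of exactly $m$ jumps of size at most $\varepsilon/8$
(repetitions are allowed). Points in the balls of radius $\varepsilon/8$
around consecutive members of the chain are less than $\varepsilon/2$
apart. Between such points, moves without reflections give a transition
density bounded below by a positive constant. Thus, for all $x\in Q$, the
law $\Pb_{n+1+m}(\cdot|x)$ dominates a fixed positive multiple of the
Lebesgue measure on $B(x^*,\varepsilon/8)$. This is Doeblin's condition.
Since $\lambda$ is stationary, the theorem follows. $\Box$

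\section{Tangent fields}

Put $\Lambda(t)=t\log(1/|t|)$, $\Lambda(0)=0$. The flow of the equation
$\dot t=\Lambda(t)$ raises all positive numbers to the same power, so it
preserves every monomial relation between them. Subanalytic functions are
piecewise monomial up to bounded factors. This suggests looking for a field
along which all the relevant distances obey this equation approximately.
In the cusp $|x_2|<x_1^4$, a first approximation is the tangent field
$\log(1/x_1)\,(x_1,4x_2)$.

We use the relations
\begin{equation}\label{eq:Lambda}
\Lambda(ab)=a\Lambda(b)+b\Lambda(a),\qquad
|\Lambda(a+b)-\Lambda(a)-\Lambda(b)|\le2(|a|+|b|).
\end{equation}
The second is homogeneous, and for $|a|+|b|=1$ each of its three terms is
at most $1/e$ in absolute value.

In this section $W\varphi=(W,\nabla\varphi)$ is the pointwise derivative
along a field $W$. Estimates written with $O(\cdot)$ hold almost
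everywhere, with constants uniform on bounded sets. A function or field is
\emph{regular} if it belongs to the Sobolev spaces $W^{1,q}_{\rm loc}$ for
all finite $q$. We always take its continuous representative.

\subsection{Preliminary facts}

\emph{Preparation} \cite{Parusinski,LR}. Let $\varphi(x,y)$ be subanalytic
on $\R^{n-1}\times\R$. Up to a null set, the space is a finite union of
open subanalytic cells, on each of which
\begin{equation}\label{eq:prep}
\varphi=m_0\,\psi(m_1,\dots,m_N),\qquad m_j=a_j(x)\,|y-\theta(x)|^{r_j}.
\end{equation}
Here $a_j$ and $\theta$ are subanalytic, $r_j$ are rational,
$y\ne\theta(x)$ on the cell, and $m_1,\dots,m_N$ are bounded on it. The
function $\psi$ is analytic and nonzero on a neighborhood of the closure
of the range of $(m_1,\dots,m_N)$. Differentiation gives
\begin{equation}\label{eq:dy}
|\partial_y\varphi|\le C|\varphi|/|y-\theta(x)| .
\end{equation}

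\emph{Straightening} \cite[Section 3]{Valette}. Every subanalytic set
$A\subset\R^n$ with empty interior is covered by a regular family of
hypersurfaces $H_1,\dots,H_b$. This means that there are unit vectors
$\omega_i$ with two properties. First, $H_i$ and $H_{i+1}$ are the graphs
in the direction $\omega_i$ of two subanalytic Lipschitz functions on
$\omega_i^\perp$, the first not exceeding the second. Second, the part of
the space below $H_{i+1}$ is the same for $\omega_i$ and $\omega_{i+1}$.

Take the broken lines that have direction $\omega_i$ between $H_i$ and
$H_{i+1}$, continue them straight at both ends, and parametrize them by
arc length. As in \cite{Valette}, this gives a subanalytic bi-Lipschitz
homeomorphism $\Phi$ of $\R^n$ and subanalytic Lipschitz functions
$\eta_1\le\dots\le\eta_b$ on $\R^{n-1}$ such that $\Phi$ maps the graph of
$\eta_i$ onto $H_i$. The complement of the graphs consists of $b+1$ open
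\emph{bands}, and on each band
\begin{equation}\label{eq:Phi}
\Phi(x,y)=g_i(x)+y\,\omega_i ,
\end{equation}
with $g_i$ subanalytic and Lipschitz and $\omega_i$ constant. For $n=1$
the map $\Phi$ is the identity.

We also need to know that the derivative of a Lipschitz function along a
field has no jumps across the singular set of the function.

\begin{lemma}\label{lem:jump}
Let $W$ be a regular field, and let $\eta$ and $d\ge0$ be Lipschitz
functions. Assume that $d>0$ almost everywhere, that $\eta$ is $C^2$ on
$\{d>0\}$, and that
$$
Wd=O\bigl(d(1+|\log d|)\bigr),\qquad W(\partial_i\eta)=O(1)\quad\text{for all }i.
$$
Then $W\eta$ is regular, and $\nabla(W\eta)=(DW)^T\nabla\eta+O(1)$. If $W$
is locally Lipschitz, so is $W\eta$.
\end{lemma}

\textit{Proof.} For a test function $\zeta$ we have
$$
-\int (W\eta)\,\partial_i\zeta=\int\zeta\,(\partial_iW,\nabla\eta)
-\int\partial_i\eta\,\operatorname{div}(\zeta W).
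$$
This is clear for smooth $\eta$ and follows for Lipschitz $\eta$ by
mollification. Let $\chi$ be smooth, equal to $1$ on $(-\infty,0]$ and to
$0$ on $[1,\infty)$. For $M>0$ put $\chi_M=\chi(\log\log(1/d)-M)$, extended
by $1$ where $d\ge1/e$. It vanishes near $\{d=0\}$, so
$$
-\int\chi_M\,\partial_i\eta\,\operatorname{div}(\zeta W)
=\int\zeta\,\bigl(\chi_M\,W(\partial_i\eta)+\partial_i\eta\,W\chi_M\bigr).
$$
The assumption on $Wd$ makes $W\chi_M=O(1)$ uniformly in $M$. Also
$\chi_M\to1$ and $W\chi_M\to0$ almost everywhere. Letting $M\to\infty$, we
find that the weak derivative $\partial_i(W\eta)$ is the function
$(\partial_iW,\nabla\eta)+W(\partial_i\eta)$. $\Box$

\subsection{A field with logarithmic expansion}

\begin{lemma}\label{lem:frame}
Let $\cF$ be a finite set of subanalytic functions on $\R^n$. There are
subanalytic Lipschitz functions $\rho_1,\dots,\rho_n\ge0$, measurable
fields $e_1,\dots,e_n$ and a regular field $Z$ such that, for all $k$:
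\begin{enumerate}
\item[(a)] $\Vol\{z\in B(x,r):\rho_k(z)<tr\}\le Ctr^n$ for all $x$ and
all $r,t>0$;
\item[(b)] the matrix $(e_1,\dots,e_n)$ and its inverse are $O(1)$, and
$\rho_ke_k$ agrees almost everywhere with a locally Lipschitz field $E_k$;
\item[(c)] $DZ\,e_k=\log(1/\rho_k)\,e_k+O(1)$;
\item[(d)] $E_k\varphi=O(|\varphi|)$ and
$Z\varphi=\Lambda(\varphi)+O(|\varphi|)$ for all $\varphi\in\cF$.
\end{enumerate}
\end{lemma}

Note that (d) gives $E_k\varphi=O(1)$ and $Z\varphi=O(1)$ for bounded
$\varphi\in\cF$.
\medskip

\textit{Proof.} We use induction on $n$. For $n=0$ there is nothing to
prove.

\emph{Step 1: straightening.} Prepare each $\varphi\in\cF$ with respect
to each of the $n$ coordinates, and let $A$ be the union of the graphs of
all the functions $\theta$ that occur. By (\ref{eq:dy}),
$|\nabla\varphi|\le C|\varphi|/\dist(\cdot,A)$ almost everywhere. Take
$\Phi$ and $\eta_i$ for this set $A$, and put
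$$
\rho_n(x,y)=\min_i|y-\eta_i(x)| .
$$
The $\eta_i$ are Lipschitz and $\Phi$ is bi-Lipschitz, so
$\dist(\Phi(x,y),A)\ge c\rho_n(x,y)$ with $c>0$. Hence the functions
$f=\varphi\circ\Phi$, $\varphi\in\cF$, satisfy
$\partial_yf=O(|f|/\rho_n)$. Now prepare these functions $f$ with respect
to $y$. From here on $a_j$, $m_j$ and $\theta$ refer to this second
preparation. Combining the last bound with (\ref{eq:dy}), we have on each
cell
\begin{equation}\label{eq:vertical}
\partial_yf=O\Bigl(\frac{|f|}{\rho_n+|y-\theta|}\Bigr).
\end{equation}
In Steps 2--4 we prove the lemma for the functions $f$.

\emph{Step 2: fields on the base.} Choose a closed nowhere dense
subanalytic set in $\R^{n-1}$ outside which all $\eta_i$ and $g_i$ are
$C^2$. Let $d$ be the distance to it ($d=1$ if it is empty). Apply the
induction hypothesis to the family consisting of
\begin{itemize}
\item $d$ and the widths $\eta_{i+1}-\eta_i$,
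\item the partial derivatives of all $\eta_i$ and of the components of
all $g_i$,
\item all functions $a_j$ and $\theta-\eta_i$, extended by zero outside
their domains.
\end{itemize}
We obtain $\rho_k$, $e_k'$, $E_k'$ for $k<n$, and $Z'$. By
Lemma~\ref{lem:jump}, $E_k'\eta_i$ is locally Lipschitz and $Z'\eta_i$ is
regular. That lemma and (c) also give
\begin{equation}\label{eq:base}
e_k'(Z'\eta_i)=\log(1/\rho_k)\,e_k'\eta_i+O(1).
\end{equation}

\emph{Step 3: lifting.} Regard $\rho_k$, $k<n$, as functions on $\R^n$.
Property (a) follows for all $k\le n$ from Fubini's theorem. Put
$e_n=(0,1)$, so that $E_n=\rho_ne_n$ is Lipschitz. In an inner band write
$\eta=\eta_i$, $w=\eta_{i+1}-\eta_i$ and $u=(y-\eta)/w\in(0,1)$. For $k<n$
define
\begin{align*}
e_k&=\bigl(e_k',\ e_k'\eta+u\,e_k'w\bigr),\\
Z&=\bigl(Z',\ Z'\eta+u\,Z'w+w\,[\Lambda(u)-\Lambda(1-u)]\bigr).
\end{align*}
In the two outer bands, with $\eta=\eta_1$ or $\eta=\eta_b$, define
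$$
e_k=(e_k',\ e_k'\eta),\qquad Z=\bigl(Z',\ Z'\eta+\Lambda(y-\eta)\bigr).
$$
The matrix $(e_1,\dots,e_n)$ is block triangular, and both it and its
inverse are $O(1)$.

We check (c) inside the bands. For $k<n$ we have $e_ku=0$ in an inner
band and $e_k(y-\eta)=0$ in an outer one. So (c) follows from the
induction hypothesis and (\ref{eq:base}); the term
$(e_k'w)[\Lambda(u)-\Lambda(1-u)]$ is $O(1)$. For $k=n$, only the last
component of $Z$ depends on $y$. In an inner band its $y$-derivative is
$$
\frac{Z'w}{w}+\log\frac1{u(1-u)}-2=\log\frac1{wu(1-u)}+O(1)
=\log\frac1{\rho_n}+O(1).
$$
In an outer band it is $\log(1/\rho_n)-1$. Thus (c) holds, and by (a) the
derivative $DZ$ is locally integrable to every power. For $k<n$, the field
$E_k=\rho_ke_k$ is given by the formulas for $e_k$ with $E_k'$ in place of
$e_k'$. Its derivative in the bands is $O(1)$, since $E_k'w=O(w)$ and
$\nabla u=O(1/w)$.

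Let $W'$ be $E_k'$ or $Z'$. By (d), the continuous function $W'w$ vanishes
wherever $w$ does. Hence the lift of $W'$ extends continuously to $\R^n$,
with the value $(W',W'\eta_i)$ on the graph of $\eta_i$. Almost every
coordinate line meets the graphs in finitely many points, so the lift is
locally absolutely continuous on almost every such line. Therefore $Z$ is
regular and $E_k$ is locally Lipschitz. This proves (b).

\emph{Step 4: property (d).} Let now $\eta$ denote a graph nearest to the
point, so that $|y-\eta|=\rho_n$. Then
\begin{equation}\label{eq:wall}
E_k(y-\eta)=O(\rho_n),\qquad Z(y-\eta)=\Lambda(y-\eta)+O(\rho_n).
\end{equation}
The first estimate is immediate. For the lower wall of an inner band the
second follows from (\ref{eq:Lambda}) and $0\le\Lambda(1-u)\le u$:
$$
Z(y-\eta)=u\Lambda(w)+w\Lambda(u)+O(uw)=\Lambda(uw)+O(uw).
$$
The upper wall is symmetric, and in the outer bands there is no error.

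On a cell of the preparation of $f$ put
$t=y-\theta=(y-\eta)+(\eta-\theta)$. From (\ref{eq:wall}), property (d) for
$\theta-\eta$ and (\ref{eq:Lambda}) we get
\begin{equation}\label{eq:t}
E_kt=O(\rho_n+|t|),\qquad Zt=\Lambda(t)+O(\rho_n+|t|).
\end{equation}
Change the last components of $E_k$ and $Z$, pointwise, to obtain vectors
$\hat E_k$ and $\hat Z$ with $\hat E_kt=0$ and $\hat Zt=\Lambda(t)$. By
(\ref{eq:t}) and (\ref{eq:vertical}), this changes the derivatives of $f$
by $O(|f|)$. For each monomial $m_j=a_j|t|^{r_j}$, property (d) for $a_j$
gives
$$
\hat E_km_j=O(|m_j|),\qquad \hat Zm_j=\Lambda(m_j)+O(|m_j|).
$$
For $j\ge1$ both are $O(1)$, so the derivatives of $\psi(m_1,\dots,m_N)$
along $\hat E_k$ and $\hat Z$ are $O(1)$. Since $|\psi|$ is bounded above
and away from zero, (\ref{eq:prep}) yields $\hat E_kf=O(|f|)$ and
$\hat Zf=\Lambda(f)+O(|f|)$. This proves (d).

\emph{Step 5: return to the original coordinates.} Let $W$ be $E_k$ or
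$Z$. By (\ref{eq:Phi}), the map $\Phi$ is $C^2$ where $\min(\rho_n,d)>0$.
In each band the entries of $D\Phi$ are constants or bounded members of the
family of Step 2, so $W(D\Phi)=O(1)$. By (\ref{eq:wall}) and property (d)
for $d$, Lemma~\ref{lem:jump} applies to the components of $\Phi$, with
$\min(\rho_n,d)$ in place of $d$. Thus $E_k\Phi$ is locally Lipschitz,
$Z\Phi$ is regular, and
$$
D(Z\Phi)=D\Phi\,DZ+O(1).
$$
The objects $\rho_k\circ\Phi^{-1}$, $(D\Phi\,e_k)\circ\Phi^{-1}$ and
$(Z\Phi)\circ\Phi^{-1}$ therefore satisfy (b) and (c). They satisfy (a)
because $\Phi$ is bi-Lipschitz, and (d) for $\cF$ by the chain rule.
$\Box$

\subsection{Symmetrization}

The field $Z$ is not yet sufficient. The vectors $e_k$ are not orthogonal
and the rates $\log(1/\rho_k)$ may be very different, so $(v,DZ\,v)$ may
be large and negative. We remove this shear by averaging the component of
$Z$ along $u_j$ over a ball of radius about $\sigma_j$.
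\medskip

\textit{Proof of Proposition~\ref{prop}.} Apply Lemma~\ref{lem:frame} to
the functions $\dist(x,\partial Q)$ and $x_i-p_i$, $i=1,\dots,n$. Let $E$
be the matrix with columns $E_k$, and $G=EE^T$. Multiplying all $\rho_k$ by
a small constant, we may assume $\|E\|\le1/2$ on $\mathcal B$.

Near a smooth boundary point the gradient of the distance tends to a unit
normal. So (d) and continuity show that $E_k$ and $Z$ are tangent there.
This gradient has unit length almost everywhere, so (d) also gives (iii).
For the functions $x_i-p_i$, property (d) gives
\begin{equation}\label{eq:nearp}
\sigma_1(x)=O(|x-p|),\qquad Z(x)=(x-p)\log\frac1{|x-p|}+O(|x-p|).
\end{equation}

\emph{Averages of $Z$.} For $x\in\mathcal B$ and $0<r\le1$, let $Z_r(x)$ be
the mean of $Z$ over $B(x,r)$, and put
$$
N_r(x)=r\,(G(x)+r^2I)^{-1/2}.
$$
Then $\|N_r\|\le1$ and $\|N_rE\|\le r$. Since $E_k$ is Lipschitz,
$N_r(x)E_k(z)=O(r)$ for $z\in B(x,r)$, and hence
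$N_r(x)e_k(z)=O(\min\{1,r/\rho_k(z)\})$. By (c),
$$
N_r(x)\bigl(DZ(z)-\log(1/r)I\bigr)e_k(z)
=\log\frac r{\rho_k(z)}\,N_r(x)e_k(z)+O(1).
$$
The right side is $O(1+\log_+(r/\rho_k(z)))$. By (a) and (b), the mean of
$\|N_r(x)(DZ(z)-\log(1/r)I)\|^{2n}$ over $z\in B(x,r)$ is bounded
uniformly in $x$ and $r$. Consequently
\begin{equation}\label{eq:avg}
N_r\bigl(DZ_r-\log(1/r)I\bigr)=O(1),\qquad N_r(Z_r-Z)=O(r).
\end{equation}
The first estimate follows by averaging. The second is Morrey's inequality
on $B(x,r)$ for the map $z\mapsto N_r(x)(Z(z)-\log(1/r)(z-x))$.

\emph{Spectral cutoffs.} Let $r$ run over the integer powers of $2$.
Choose a smooth $\kappa\ge0$ with compact support in $(1/4,4)$ such that
$\sum_r\kappa(t/r^2)=1$ for all $t>0$. Put $\Pi_r=\kappa(G/r^2)$. This
matrix vanishes near $x$ unless some $\sigma_j(x)$ lies in $(r/2,2r)$. So
at each point at most $2n$ values of $r$ matter, and they satisfy
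$r\le2\sigma_1\le1$. We claim that
\begin{equation}\label{eq:cut}
\Pi_rN_r^{-1}=O(1),\qquad(\partial_i\Pi_r)N_r^{-1}=O(1/r).
\end{equation}
Write $F=E/r$ and $J=N_r^2=(I+FF^T)^{-1}$. Then $\Pi_r=h(J)J$ for a fixed
smooth function $h$ with compact support, which gives the first bound.
Next,
$$
\partial_iJ=-J\,(\partial_iF\,F^T+F\,\partial_iF^T)\,J,\qquad
\partial_iF=O(1/r),\qquad\|N_rF\|\le1 .
$$
Hence $(\partial_iJ)N_r^{-1}=O(1/r)$. In particular $\partial_iJ$ and
$\partial_i(h(J))$ are $O(1/r)$, and the product rule gives the second
bound.

\emph{The field $Y$.} Define
$$
Y=Z+\sum_r\Pi_r(Z_r-Z).
$$
By (\ref{eq:avg}) and (\ref{eq:cut}), the term with index $r$ is $O(r)$.
So $Y$ is bounded and continuous, and $Y-Z=O(\sigma_1)$. Together with
(\ref{eq:nearp}) this gives (iv). The range of $\Pi_r$ lies in the range of
$E$, which gives (i).

The set $S=\{\rho_1\cdots\rho_n=0\}$ is closed, subanalytic and null.
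Outside $S$ the matrix $G$ is invertible by (b), the sums are locally
finite, and $\sum_r\Pi_r=I$. There $Y=\sum_r\Pi_rZ_r$ is locally
Lipschitz. Since $\sum_r\partial_i\Pi_r=0$,
$$
\partial_iY=\sum_r\Pi_r\,\partial_iZ_r+\sum_r(\partial_i\Pi_r)(Z_r-Z).
$$
Apply (\ref{eq:avg}) and (\ref{eq:cut}) to the at most $2n$ relevant terms
of each sum. We obtain
\begin{equation}\label{eq:DY}
DY=\sum_r\log(1/r)\,\Pi_r+O(1)=-\tfrac12\log G+O(1).
\end{equation}
Thus $(v,DY\,v)\ge\cL(x,v)-C$ almost everywhere.

Fix $v$ and $T$. For almost every $x$, the segment $[x,x+Tv]$ meets $S$ in
finitely many points and (\ref{eq:DY}) holds at almost all of its points.
Integrating between the points of $S$ and using the continuity of $Y$, we
get (ii) for these $x$. For the remaining $x$ it follows from Fatou's
lemma, because $Y$ is continuous and $\cL$ is nonnegative and lower
semicontinuous. $\Box$

\section{Discussion}

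\subsection{Number of reflections}

Theorem~\ref{th:main} counts steps. A step started deep in a cusp can
contain very many reflections, as Table 2 of \cite{GP} shows. In the
stationary regime, however, the mean free path formula gives on average
$$
\tau\,\mathbf{E}(v_1)_+\,\frac{\operatorname{Area}(\partial Q)}{\Vol(Q)}<\infty
$$
reflections per step. Here $v_1$ is a coordinate of a uniform unit vector,
and walls with $Q$ on both sides are counted twice. A reversible,
uniformly ergodic chain has a spectral gap and satisfies the central limit
theorem for all $f\in L^2(\lambda)$ \cite{RR}. So the stationary walk
estimates the mean of any function of unit variance with root mean square
error $\varepsilon$ at an expected cost of $O(\varepsilon^{-2})$ boundary
oracle calls. The constant does not depend on the function.

\subsection{Dependence on the region}

The constants in Theorem~\ref{th:main} depend on $Q$ and $\tau$. We make
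no claim of polynomial dependence on the dimension. No bound in terms of
$n$, $\tau$, the diameter and the degrees of the constraints is possible,
since two balls may be joined by an arbitrarily narrow neck. What the
theorem shows is that singularities of a fixed region never destroy the
geometric rate, and that the number of steps does not grow as the starting
point approaches them.

\section{Test sets}

For a reversible chain with a spectral gap, the probability of leaving a
set $A$ in one step, starting from the uniform distribution on $A$, is
bounded below over all $A$ with $0<\lambda(A)\le1/2$. We use this to rule
out a gap.

\subsection{Concave corner}

Let $Q=\{0<x_1<1,\ |x_2|<x_1^4\}$, the cusp tested in \cite{GP}, and let
$A_s=Q\cap\{x_1<s\}$. Fix a direction that is not horizontal. As $s\to0$,
the HR segments in this direction through points of $A_s$ have length
$O(s^4)$. So only a fraction $O(s^3)$ of the points can leave $A_s$. By
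dominated convergence over the directions, HR has no spectral gap.

The same holds for BW with a finite limit $R$, if the walk stays in place
when the limit is exceeded. Indeed, each reflection changes the angle with
the axis by $O(s^3)$, so the first $R+1$ reflections occur within length
$O(s^4)$. With $R=\infty$, Theorem~\ref{th:main} applies.

The comparison concerns the boundary oracle form of HR used in \cite{GP}.
The original chain of Smith \cite{Smith} samples the whole intersection of
the line with $Q$. It can jump across the exterior, and for this reason it
is uniformly ergodic on every bounded open set.

\subsection{Curved cusp}

Let $Q=\{0<x_1<1/4,\ x_1^2<x_2<x_1^2+x_1^4\}$. If a segment in $Q$
projects onto $[a,b]$, its midpoint lies at least $(b-a)^2/4$ above the
parabola. Hence $b-a\le2b^2$ and $a\ge b/2$. The number of links needed to
approach the tip is therefore unbounded, and Theorem 2 of \cite{GP} does
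not apply. Our Theorem~\ref{th:main} does.

\subsection{Smooth cusp with rooms}

Let $Q=\{0<x_1<1,\ 0<x_2<h(x_1)\}$, where
$$
h(t)=e^{-1/t}\bigl(\sin^2(1/t)+e^{-1/t}\bigr).
$$
The boundary consists of three $C^\infty$ arcs, and any two points are
joined by three links. So the assumptions of Theorem 2 of \cite{GP} hold.

The critical points of $h$ give vertical periodic trajectories that
accumulate at the origin. Thus the conclusion of Theorem~\ref{th:corner}
fails. Next, the set $A_k=Q\cap\{x_1<1/(k\pi)\}$ has area at least
$ck^{-2}e^{-k\pi}$, and its exit has width $e^{-2k\pi}$. The stationary
rate of crossings of the exit is proportional to its width. So one step
leaves $A_k$ with probability $O(k^2e^{-k\pi})$. BW has no spectral gap,
and the conclusion of Theorem~\ref{th:main} fails too.

\section{Applications}

\subsection{Stability regions}

Let a matrix depend polynomially on a vector of parameters, such as the
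gains of a controller. The parameters for which it is Hurwitz or Schur
stable form an open semialgebraic set. The same is true of the solutions of
strict linear or polynomial matrix inequalities. Theorem~\ref{th:main}
applies to each connected component of the intersection of such a set with
an open box. No constraint qualification has to be checked.

\subsection{Gas in a vessel}

BW was derived in \cite{GP} from the motion of a gas particle. The
particle follows the billiard flow and receives a fresh uniform direction
at each collision. Collisions form a Poisson process of rate $1/\tau$. This
is the one-speed linear Boltzmann model with specular walls.

\begin{corollary}
There are $C,c>0$ such that, for every initial density on
$Q\times S^{n-1}$, the law of the particle at time $t$ is within
$Ce^{-ct}$ of the uniform law in total variation.
\end{corollary}

\textit{Proof.} Take $K$ and $\varepsilon$ from the proof of
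Theorem~\ref{th:main}. The first collision occurs at a typical point, and
(\ref{eq:step}) uses only lengths less than one. So, with probability
bounded below, collision number $n+1$ occurs in $K$ before time $n+1$.

Now start from any state with $\dist(x,\partial Q)>2\varepsilon$, and let
$\varepsilon\le T\le2\varepsilon$. Consider exactly two collisions before
time $T$, with new directions $v'$ and $v''$. Let the first occur at a
time $t_1\le\varepsilon/4$ at a point $x'$, and the second at time
$t_1+s$. The final position is $x'+sv'+(T-t_1-s)v''$. For fixed $t_1$ and
$v''$ it is a Lipschitz function of $(s,v')$ whose range contains
$B(x',T-t_1)\supset B(x,\varepsilon/2)$. By the area formula, the law at
time $T$ dominates a fixed multiple of the uniform measure on
$B(x,\varepsilon/2)\times S^{n-1}$.

Use the chains from the proof of Theorem~\ref{th:main} with
$m\ge(n+1)/\varepsilon$. The time between the arrival in $K$ and the moment
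$2m\varepsilon$ splits into $m$ intervals with lengths in
$[\varepsilon,2\varepsilon]$. Hence the law at time $2m\varepsilon$
dominates a nonzero measure independent of the initial density. The
evolution preserves the class of densities, so Doeblin's argument applies.
$\Box$

\subsection{Geodesics near a singular point}

\begin{corollary}
Let $M\subset\R^n$ be a bounded subanalytic embedded $C^2$ submanifold of
any positive codimension, and let $p\in\overline M$. The bound of
Theorem~\ref{th:corner} holds for all geodesic arcs of $M$ contained in
$B(p,s)$, whether or not they minimize length.
\end{corollary}

\textit{Proof.} Construct $Y$ with $\dist(\cdot,M)$ in place of
$\dist(\cdot,\partial Q)$. Approaching $M$ along each normal direction, we
see as before that $Y$ is tangent to $M$. Inscribe a broken line with arc
length step $h$ in the geodesic $\gamma$. At a vertex its unit direction
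changes by $h\gamma''+o(h)$, uniformly along the arc, and $\gamma''$ is
normal to $M$. So the jumps of $(Y,v)$ add up to $o(1)$ as $h\to0$. Sum
(ii) over the links and conclude as in Theorem~\ref{th:corner}. $\Box$

\end{document}
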